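\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Int}{Int}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\XX}{\mathbb X}
\newcommand{\PP}{\mathbf P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\QBIC}{\mathrm{QBIC}}
\newcommand{\e}{\epsilon}

\title[QBIC without identifiability]{QBIC of tree-structured SEM for diffusion processes without identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The Hessian-based quasi-Bayesian information criterion of structural equation modeling (SEM) for diffusion processes is derived under a nonsingular information matrix. We ask what it computes when paths or whole factors are absent from the true model. For path diagrams that are forests, we determine the log-determinant of the observed information up to $O_p(1)$ at every interior true parameter. It equals the penalty of singular learning theory, plus $\frac{k-3}{2}\log n$ for each spurious factor of degree $k$ that is fitted as a Heywood case. Thus the ordinary Laplace approximation remains valid up to $O_p(1)$ on proper solutions, and on all solutions for binary trees. The criterion is consistent among forests. We also give a nested pair of models outside this class for which it is inconsistent.
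\end{abstract}
\maketitle

\section{Introduction}
We study quasi-Bayesian information criteria (QBIC) for SEM with latent diffusion processes when the true parameter is not identifiable. The true model is that of Kusano and Uchida \cite{KU}. The $p$-dimensional observable process $\XX_t=(\XX_{1,t}^\top,\XX_{2,t}^\top)^\top$ satisfies
\begin{equation}\label{lisrel}
\XX_{1,t}=\mathbf\Lambda_1\xi_t+\delta_t,\qquad
\XX_{2,t}=\mathbf\Lambda_2\eta_t+\varepsilon_t,\qquad
\eta_t=\mathbf B\eta_t+\mathbf\Gamma\xi_t+\zeta_t,
\end{equation}
where $\mathbb I-\mathbf B$ is invertible. The processes $\xi,\delta,\varepsilon,\zeta$ solve equations $\mathrm dU_t=b_j(U_t)\mathrm dt+\mathbf S_j\mathrm dW_{j,t}$, $j=1,\dots,4$, with deterministic initial values and independent Wiener processes. Let $\Sigma_0$ be the quadratic variation of $\XX$ per unit time. We observe $\XX_{iT/n}$, $0\le i\le n$, with $T$ fixed.

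A candidate model is a family of volatility matrices $\Sigma(\theta)$, $\theta\in\Theta\subset\R^q$. We mainly treat \emph{forest models}. Let $\cT=(V,E)$ be a forest whose observed nodes $1,\dots,p$ have degree at most one. All other nodes are latent and have degree at least three. Choose a root in each tree, write $\pa(r)$ for the parent of $r$, and set
\[
Y_{r,t}=\omega_{\{\pa(r),r\}}Y_{\pa(r),t}+U_{r,t},\qquad \XX_t^{(i)}=\sqrt{\sigma_i}\,Y_{i,t}.
\]
The first term is absent at a root. The disturbances $U_r$ are diffusions with a constant diagonal volatility matrix, scaled so that every $Y_r$ has unit volatility. Then
\[
\Sigma(\theta)_{ij}=\sqrt{\sigma_i\sigma_j}\,R_{ij}(\omega),\qquad R_{ij}(\omega)=\prod_{e\in\overline{ij}}\omega_e .
\]
Here $\overline{ij}$ is the path from $i$ to $j$, $R_{ii}=1$, and $R_{ij}=0$ for nodes in different trees. The parameter is
\[
\theta=(\sigma,\omega)\in\Theta=[\sigma_-,\sigma_+]^p\times[-\rho,\rho]^E,\qquad 0<\sigma_-<\sigma_+,\quad 0<\rho<1,
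\]
so that $q=p+|E|$. Models 1 and 3 in the numerical study of \cite{KU} have such path diagrams. They are scaled by fixing one loading of each factor, and we treat that scaling too.

Building on Eguchi and Masuda \cite{EM}, Kusano and Uchida \cite{KU} proposed two criteria. The penalty of $\QBIC_1$ is the log-determinant of the observed information, and that of $\QBIC_2$ is $q\log n$. Penalties of the first kind go back to Kashyap \cite{Kashyap}. See Bollen et al.\ \cite{Bollen} for variants of BIC in classical SEM, and \cite{KUjump} for jump-diffusions. Under the identifiability and rank conditions of \cite{KU}, the two penalties differ by $O_p(1)$. These conditions fail when a candidate contains a factor that does not exist, which is a situation that model selection is meant to detect.

In singular models the Bayesian penalty is governed by a real log canonical threshold (Watanabe \cite{Wat}). Drton, Lin, Weihs and Zwiernik \cite{DLWZ} computed it for Gaussian latent forests, and Drton et al.\ \cite{FA} did so for factor analysis. It depends on the unknown true distribution. The singular BIC \cite{DP} deals with this by averaging over submodels, and WBIC \cite{WBIC} by integrating over a tempered posterior. Nguyen and Hirose \cite{NH} proved selection consistency in singular factor models for deterministic penalties. None of these results describes the random penalty of $\QBIC_1$, and we know of no earlier work that does so for singular forests. The Laplace approximation behind it is generally regarded as invalid in singular models.

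We find that for forests the observed information recovers the singular penalty by itself, half-integer coefficients included. The only discrepancy comes from Heywood cases, and we determine it exactly. It vanishes when all latent nodes have degree three. Outside forests, $\QBIC_1$ can give a larger model a smaller penalty and lose consistency.

The proofs use several known ideas. We pass to a Gaussian projection problem, as Drton \cite{Drton} did for likelihood ratios. We rescale the Hessian at different rates in different directions, as in the theory of weak identification \cite{AC}. Our genericity argument combines the endpoint map of a normal bundle \cite[\S6]{Milnor} with the smallness of non-properness sets \cite{Jelonek}. The main new steps are to exclude all other convergence rates of the estimator, on every face of $\Theta$, and to evaluate the Hessian in the nearly flat directions of a Heywood case.

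Section 2 gives the notation and assumptions, Section 3 the results, and Section 4 examples. All proofs are in Section 5.

\section{Notation and assumptions}
Let $\bar p=p(p+1)/2$ and
\[
\QQ_n=\frac1T\sum_{i=1}^n(\XX_{iT/n}-\XX_{(i-1)T/n})(\XX_{iT/n}-\XX_{(i-1)T/n})^\top .
\]
The prior density is denoted by $\pi_n$. We use the following assumptions.
\begin{itemize}
\item[\textbf{[A]}] The drifts $b_j$ are Lipschitz, and $\mathbf S_2\mathbf S_2^\top$ and $\mathbf S_3\mathbf S_3^\top$ are positive definite.
\item[\textbf{[B]}] $0<\inf_{n,\theta}\pi_n(\theta)\le\sup_{n,\theta}\pi_n(\theta)<\infty$.
\item[\textbf{[C]}] $\Sigma_0=\Sigma(\theta_0)$ for some $\theta_0=(\sigma_0,\omega_0)\in\Int\Theta$.
\end{itemize}
Any coordinates of $\omega_0$ may vanish, and $\theta_0$ need not be unique.

Let $E_0$ be the union of the paths $\overline{ij}$ with $\Sigma_{0,ij}\ne0$. Let $V_0$ consist of the observed nodes and the endpoints of the edges in $E_0$. We call $\cT_0=(V_0,E_0)$ the \emph{true forest}, and the nodes in $V\setminus V_0$ \emph{spurious}. Two observed nodes lie in the same component of $\cT_0$ exactly when $\Sigma_{0,ij}\neq0$. Every latent node of $\cT_0$ has degree at least two in $\cT_0$.

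A \emph{chain} is a maximal path of positive length in $\cT_0$ whose inner nodes have degree two in $\cT_0$. The chains partition $E_0$. Let $\kappa$ be their number, and put
\begin{equation}\label{d}
d=p+\kappa+\frac12\sum_{e\in E\setminus E_0}|e\cap V_0| .
\end{equation}
This is the threshold found in \cite{DLWZ}. We have $d\le q$, with strict inequality if there is a spurious node. The symbol $\deg r$ always means the degree in $\cT$.

For $D\subset E\setminus E_0$, let $\cT_D$ be obtained by adding the edges of $D$ and their endpoints to $\cT_0$. Let $\cH(D)$ be the set of added nodes. We call $D$ a \emph{pattern} if every component of $\cT_D$ contains exactly one component of $\cT_0$. In that case $D$ consists of subtrees hanging from $\cT_0$. Each $r\in\cH(D)$ has a unique edge $e_r\in D$ leading towards $\cT_0$, and $r\mapsto e_r$ is a bijection from $\cH(D)$ to $D$.

\section{Main results}
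The quasi-log likelihood and the marginal quasi-likelihood are
\[
\HH_n(\theta)=-\frac n2\Bigl\{\tr\bigl(\Sigma(\theta)^{-1}\QQ_n\bigr)+\log\det\Sigma(\theta)\Bigr\},\qquad
h_n=\int_\Theta e^{\HH_n(\theta)}\pi_n(\theta)\,\mathrm d\theta .
\]
Let $\hat\theta_n=(\hat\sigma,\hat\omega)$ be any maximizer of $\HH_n$ on $\Theta$ that is a measurable function of $\QQ_n$. Set
\[
L_n=\log\bigl|\det\partial_\theta^2\HH_n(\hat\theta_n)\bigr|,\qquad
J_n=\bigl\{-\partial^2_\theta\HH_n(\hat\theta_n)\text{ is positive definite}\bigr\},
\]
\[
\QBIC^\sharp_n=-2\HH_n(\hat\theta_n)+L_n,\qquad \QBIC_{2,n}=-2\HH_n(\hat\theta_n)+q\log n .
\]
The criterion $\QBIC_{1,n}$ of \cite{KU} equals $\QBIC_n^\sharp$ on $J_n$ and $\QBIC_{2,n}$ on $J_n^c$.

Let $B_n=\{e:|\hat\omega_e|=\rho\}$. On these edges the fitted standardized disturbance variance is as small as $\Theta$ allows. The solution is \emph{proper} if $B_n=\emptyset$. A \emph{Heywood factor} is a spurious node joined to $V_0$ by a path in $B_n$. Let $\cH_n$ be the set of Heywood factors.

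\begin{theorem}\label{T1}
Consider a forest model under \textbf{[A]} and \textbf{[C]}.
\begin{enumerate}
\item[(i)] As $n\to\infty$,
\begin{equation}\label{main}
L_n=\Bigl\{d+\frac12\sum_{r\in\cH_n}(\deg r-3)\Bigr\}\log n+O_p(1),
\end{equation}
and $\PP(\{B_n=\emptyset\}\setminus J_n)\to0$. Moreover, for $e\notin E_0\cup B_n$,
\[
\log|\hat\omega_e|=-\tfrac14\,|e\cap(V_0\cup\cH_n)|\log n+O_p(1).
\]
\item[(ii)] For every pattern $D$, including $D=\emptyset$,
\[
\liminf_{n\to\infty}\PP\bigl(\{B_n=D\}\cap J_n\bigr)>0 .
\]
\end{enumerate}
\end{theorem}

By (ii), the coefficient in \eqref{main} can remain random in the limit. The next theorem compares the criterion with the quantity it is designed to approximate.

\begin{theorem}\label{T2}
For a forest model under \textbf{[A]}, \textbf{[B]} and \textbf{[C]},
\[
\QBIC_n^\sharp=-2\log h_n+\frac12\sum_{r\in\cH_n}(\deg r-3)\log n+O_p(1).
\]
In particular, $\QBIC_{1,n}=-2\log h_n+O_p(1)$ on $\{B_n=\emptyset\}$. The unconditional expansion
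\[
\QBIC_n^\sharp=-2\log h_n+O_p(1)
\]
holds if and only if every spurious node has degree three.
\end{theorem}

For a binary tree, $\QBIC_n^\sharp$ is therefore correct up to $O_p(1)$ at every $\theta_0\in\Int\Theta$. It uses one fit and no knowledge of $\cT_0$. In contrast, the error of $\QBIC_{2,n}$ is $(q-d)\log n+O_p(1)$.

We next turn to the scaling used in the examples of \cite{KU}. Suppose that every tree with an edge has a latent root. Suppose also that every latent node $r$ has at least three children, one of which is an observed node $i(r)$. The \emph{reference-indicator model} is
\[
Y_{r,t}=\beta_rY_{\pa(r),t}+U_{r,t},\qquad \XX_t^{(i)}=Y_{i,t},\qquad\beta_{i(r)}=1,
\]
where $U_r$ has quadratic variation $\psi_r$ per unit time. The free $\beta_r$ range over $[-K,K]$. The $\psi_r$ range over $[0,K]$ for latent nodes and over $[K^{-1},K]$ for observed nodes. Call this box $\Theta^\circ$. A prior satisfying \textbf{[B]} on $\Theta^\circ$ does not satisfy it in the coordinates $(\sigma,\omega)$, and the Bayesian penalty may change. The Hessian follows this change.

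\begin{theorem}\label{T3}
Consider the reference-indicator model under \textbf{[A]} and \textbf{[B]}. Suppose that $\Sigma_0$ is attained in $\Int\Theta^\circ$ and that $K>\max_i\Sigma_{0,ii}$. Put
\[
d^\circ=p+\kappa+|V\setminus V_0|+\#\{e\in E\setminus E_0:\text{the parent end of $e$ lies in }V_0\}.
\]
Then $-2\log h_n=-2\HH_n(\hat\theta_n)+d^\circ\log n+O_p(1)$. The event $I_n=\{\hat\theta_n\in\Int\Theta^\circ\}$ satisfies $\liminf_n\PP(I_n)>0$ and $\PP(I_n\setminus J_n)\to0$, and
\[
\QBIC_{1,n}=-2\log h_n+O_p(1)\quad\text{on }I_n .
\]
\end{theorem}

Finally, we consider model selection. Two forests are regarded as the same if they differ only in the labels of latent nodes.

\begin{theorem}\label{T4}
Assume \textbf{[A]}. Let Model $m^*$ be a forest model satisfying \textbf{[C]} with $E_0=E$. Let Model $m$ be a forest model with a different forest, which either satisfies \textbf{[C]} or does not contain $\Sigma_0$. Then
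\[
\PP\Bigl(\QBIC^{(m^*)}_{1,n}<\QBIC^{(m)}_{1,n}\Bigr)\longrightarrow1 .
\]
\end{theorem}

For forest models, this removes the identifiability and nondegeneracy conditions [C1] and [C2] from Theorems 2 and 3 of \cite{KU}. Condition [C1] cannot be removed for general SEM.

\begin{theorem}\label{T5}
Assume \textbf{[A]} and \textbf{[B]}. For the correctly specified nested models $\mathrm S\subset\mathrm L$ of Section \ref{counter},
\[
\liminf_{n\to\infty}\PP\Bigl(\QBIC_{1,n}^{(\mathrm L)}<\QBIC_{1,n}^{(\mathrm S)}\Bigr)>0 .
\]
Both $\QBIC_2$ and the marginal quasi-likelihood select $\mathrm S$ with probability tending to one.
\end{theorem}

\begin{remark}
The diffusion structure enters only through Lemma \ref{L1}(a). Hence all results also hold for i.i.d.\ centered Gaussian samples, which is the setting of \cite{DLWZ}. The Hessian at a boundary point depends on the parametrization. We claim the Heywood term in \eqref{main} only for the coordinates $(\sigma,\omega)$.
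\end{remark}

\section{Examples}
\subsection{One factor}
Let $\cT$ be a star with $p\ge3$ indicators, and let $\Sigma_0$ be diagonal. At a proper solution all loadings have order $n^{-1/4}$, and the coefficient in \eqref{main} is $3p/2$. At a Heywood solution one loading has order one and the others have order $n^{-1/2}$. The coefficient is then $2p-3/2$. The two values agree exactly when $p=3$.

\subsection{Model 1 of Kusano and Uchida}
Here $\xi$ has four indicators and two latent children $\eta_1,\eta_2$, each with three indicators. The latent degrees are $6,4,4$, and $\QBIC_2$ always uses the coefficient $q=22$. The coefficients of $\log n$ in $L_n$ are as follows. Each occurs with probability bounded away from zero for large $n$.
\begin{center}
\begin{tabular}{lccc}
\hline
Spurious nodes & Proper ($d$) & With Heywood factors & Reference scaling, proper ($d^\circ$)\\
\hline
none ($E_0=E$) & $22$ & -- & $22$\\
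$\eta_2$ & $20$ & $20.5$ & $20$\\
$\eta_1,\eta_2$ & $18$ & $18.5,\ 19$ & $18$\\
$\xi,\eta_1,\eta_2$ & $15$ & $15.5,\ 16,\ 16.5,\ 17,\ 17.5$ & $13$\\
\hline
\end{tabular}
\end{center}
In each row, $E_0$ consists of all edges that do not meet a spurious node.

\subsection{A model that is not a forest}\label{counter}
Model L has five observed processes,
\[
\XX^{(0)}_t=\xi_t+\delta_t,\qquad \XX_t^{(j)}=\beta_j\eta_t^{(j)}+\varepsilon_t^{(j)},\qquad \eta_t^{(j)}=\xi_t+\zeta^{(j)}_t\qquad(j=1,\dots,4),
\]
with $\beta_j\in[-1,1]$. The factor $\xi$ has unit volatility. The volatility matrix of $\zeta$ has unit diagonal and off-diagonal entries $\tau_{ij}\in[-1/4,1/4]$. That of $(\delta,\varepsilon)$ is diagonal with entries $\psi_0,\dots,\psi_4\in[1/2,2]$. Thus, for distinct $i,j\ge1$,
\begin{equation}\label{cex}
\Sigma_{00}=1+\psi_0,\quad\Sigma_{0j}=\beta_j,\quad\Sigma_{jj}=\psi_j+2\beta_j^2,\quad\Sigma_{ij}=\beta_i\beta_j(1+\tau_{ij}).
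\end{equation}
The $15$ parameters are identifiable, with a Jacobian of full rank, whenever all $\beta_j\ne0$. Model S is the regular five-parameter submodel $\beta=0$, $\tau=0$. The true model has $\beta=0$ and all $\psi_j=1$. We show that, with probability bounded away from zero, $\QBIC_1$ charges $3\log n+O_p(1)$ for L and $5\log n+O_p(1)$ for S.

\section{Proof}
Write $\e=n^{-1/2}$ and $Z_n=(\QQ_n-\Sigma_0)/\e$. We describe a volatility matrix by its variances and correlations, and use the local coordinate
\[
s=\e^{-1}\bigl((\sigma_i-\sigma_{0,i})_i,\ (R_{ij}-R_{0,ij})_{i<j}\bigr)\in\R^{\bar p}.
\]
Let $G_n(s)$ be the quasi-log likelihood at this matrix minus its value at $\Sigma_0$. Let $s_n$ be the coordinate of $\Sigma(\hat\theta_n)$. If $\dot\Sigma$ is the differential at $\Sigma_0$ of the map $(\sigma,R)\mapsto\Sigma$, define
\[
\langle s,s'\rangle=\tfrac12\tr\bigl(\Sigma_0^{-1}\dot\Sigma(s)\Sigma_0^{-1}\dot\Sigma(s')\bigr).
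\]
Norms, gradients and orthogonality in $\R^{\bar p}$ refer to this inner product. We write $\nu^{ij}$ for the coefficient of $s_{ij}$ in $\langle\nu,s\rangle$.

\begin{lemma}\label{L1}
Assume \textbf{[A]}.
\begin{enumerate}
\item[(a)] $Z_n$ converges in law to a nondegenerate Gaussian symmetric matrix $Z$. For $n\ge p$, $\QQ_n$ has a density.
\item[(b)] On a compact set of positive definite matrices, there are $c,C>0$ with
\[
-C(\|s\|^2+|Z_n|^2)\le G_n(s)\le-c\|s\|^2+C|Z_n|^2 .
\]
\item[(c)] If $Z_n\to Z=\dot\Sigma(z)$, then $G_n(s)\to\langle z,s\rangle-\|s\|^2/2$ in $C^2$ on bounded sets.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim is the central limit theorem for realized covariance \cite[Theorem 5.4.2]{JP}, with constant volatility $\Sigma_0>0$. By Girsanov's theorem, the increments of $(\delta,\varepsilon)$ have a joint density. They are independent of $(\xi,\zeta)$, so the increments of $\XX$ have a joint density. For $n\ge p$, so does their Gram matrix.

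Let $\mathrm{KL}(\Sigma)$ be the Kullback--Leibler divergence of $N(0,\Sigma_0)$ relative to $N(0,\Sigma)$. Then
\[
G_n=-n\,\mathrm{KL}(\Sigma)-\tfrac{\sqrt n}{2}\tr\{(\Sigma^{-1}-\Sigma_0^{-1})Z_n\}.
\]
On compact sets, $\mathrm{KL}(\Sigma)$ lies between two positive multiples of $|\Sigma-\Sigma_0|^2$. This gives (b), and Taylor's formula gives (c).
\end{proof}

All our statistics are functions of $\QQ_n$. By Skorokhod's representation, we may assume $Z_n\to Z=\dot\Sigma(z)$ almost surely and argue along a fixed outcome. We may also assume that $z$ and all $\QQ_n$, $n\ge p$, avoid given Lebesgue null sets. A bound $O(1)$ along such outcomes gives $O_p(1)$. If an event occurs for all large $n$ for almost every outcome with $z$ in a given nonempty open set, then its probability has positive lower limit by Fatou's lemma. In a correctly specified model, Lemma \ref{L1}(b) and $G_n(s_n)\ge0$ give
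\begin{equation}\label{tight}
s_n=O(1),\qquad G_n(s_n)=O(1).
\end{equation}

\begin{lemma}\label{L2}
For Lebesgue almost every value of $\QQ_n$, every local maximizer of $\HH_n$ on $\Theta$ has $\omega_e\ne0$ for all $e$.
\end{lemma}
\begin{proof}
Fix $e$, and let $I$ be the set of observed nodes on one side of $e$ in its tree. On $\Theta_e=\Theta\cap\{\omega_e=0\}$, the matrix $\Sigma(\theta)$ is block diagonal with respect to $I,I^c$. Hence $\HH_n|_{\Theta_e}$ depends only on the diagonal blocks of $\QQ_n$. Fix these blocks.

Let $\theta\in\Theta_e$. Among the paths through $e$ between observed nodes, choose one with the least number $k$ of zero edges. Replace $\omega_e$ by $\pm\gamma$, and the other zeros on this path by $\gamma>0$. The path meets $k+1$ components of the forest of nonzero edges. By minimality, only the first and the last contain observed nodes. Therefore $\Sigma(\theta)$ changes by $\pm\gamma^k\Xi$, where $\Xi\ne0$ is supported on the off-diagonal blocks. If $\theta$ is a local maximizer on $\Theta$, it follows that
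\[
\tr\bigl(\Sigma(\theta)^{-1}\Xi\,\Sigma(\theta)^{-1}\QQ_n\bigr)=0 .
\]
This is a nontrivial linear equation for the off-diagonal block of $\QQ_n$.

It suffices to impose this for countably many $\theta$. Indeed, $\HH_n|_{\Theta_e}$ has only countably many local maximum values. For each value, choose a countable dense subset of the local maximizers with that value. If a point of $\Theta_e$ is a local maximizer on $\Theta$, so is every sufficiently close point with the same value, and hence so is a chosen point. The exceptional set of $\QQ_n$ is a countable union of closed sets, and Fubini's theorem completes the proof.
\end{proof}

Fix a pattern $D$. Put $w_e=|e\cap(V_0\cup\cH(D))|$ for $e\notin E_0\cup D$, and $w_e=0$ otherwise. From now on, a \emph{pair} means two observed nodes in the same tree of $\cT$. Let $P_{ij}\in\R^E$ be the indicator vector of $\overline{ij}$, and put
\[
g_{ij}=\frac12\sum_{e\in\overline{ij}}w_e .
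\]
The path $\overline{ij}$ meets exactly $g_{ij}+1$ components of $\cT_D$. In particular, $g_{ij}=0$ if and only if $R_{0,ij}\ne0$. We say that the path \emph{turns} at $r\in\cH(D)$ if it passes through $r$ without using $e_r$.

\begin{lemma}\label{L3}
\begin{enumerate}
\item[(a)] For each edge $e$, there are observed nodes with $2\cdot\mathbf 1_e=P_{ij}+P_{i'j'}-P_{ii'}-P_{jj'}$. For each chain $C$, the same holds for $2\cdot\mathbf 1_C$, with all four nodes in one component of $\cT_0$.
\item[(b)] If $g_{ij}\ge2$, there are observed nodes $k,l$, possibly equal, with $g_{kl}=0$, $g_{il}=1$ and $g_{kj}=g_{ij}-1$, such that
\[
P_{il}+P_{kj}-P_{ij}-P_{kl}
\]
has even entries and is supported on $D$.
\item[(c)] A path with $g_{ij}\le1$ does not turn, and a path with $g_{ij}=2$ turns at most once. For every $r\in\cH(D)$, some path with $g_{ij}=2$ turns at $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
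(a) If an end of $e$ is observed, take $i=i'$ equal to it. Otherwise follow two distinct further edges from that end to observed nodes $i,i'$. Choose $j,j'$ in the same way at the other end. For a chain, do this inside $\cT_0$.

(b) Let $\mathcal K$ be the second component of $\cT_D$ met by $\overline{ij}$, and let $\mathcal K_0\subset\mathcal K$ be its component of $\cT_0$. Let $r,r'$ be the nodes of $\mathcal K_0$ nearest to the points where the path enters and leaves $\mathcal K$. If $\mathcal K_0$ is a single observed node, take $k=l$ equal to it. Otherwise $r,r'$ are latent, since each also meets an edge outside $E_0$. We can then extend $\overline{rr'}$ in both directions to a path $\overline{kl}$ in $\mathcal K_0$ between observed nodes, with $k,r,r',l$ in this order. In both cases the displayed vector is zero unless $\overline{ij}$ turns in $\mathcal K$. If it does turn, the vector is twice the indicator of the path from the turning node to $\mathcal K_0$.

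(c) If a path turns at $r$, its intersection with the component of $r$ lies in the subtree hanging at $r$. This subtree has no observed node, so the component is neither the first nor the last one met. Also, $r$ is the only turning node in that component. For the last claim, leave $r$ along two edges other than $e_r$. Continue each walk without backtracking until it first meets another component of $\cT_D$, and finish at an observed node of that component.
\end{proof}

We now introduce coordinates adapted to $D$. Choose an edge $e_C$ in each chain $C$. Choose signs of the $\omega_e$ such that $R_{ij}$ has the sign of $R_{0,ij}$ whenever $g_{ij}=0$. Let $E_1$ be the set of edges that are neither in $D$ nor of the form $e_C$. Put $\mu_C=\prod_{e\in C}|\omega_{0,e}|$, and let
\[
u=(t,x,v)\in\mathcal U=\R^p\times\R^\kappa\times(0,\infty)^{E_1},\qquad a\in(0,\infty)^D .
\]
For $r\in\cH(D)$, let $A_r$ be the product of the $a_e$ along the path in $D$ from $r$ to $V_0$. For other nodes put $A_r=1$. Define $\theta=\Phi_\e(u,a)$ by $\sigma_i=\sigma_{0,i}+\e t_i$ and
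\begin{equation}\label{chart}
|\omega_e|=\begin{cases}
a_e,& e\in D,\\
v_e,& e\in E_0\cap E_1,\\
\mu_C(1+\e x_C)\big/\prod_{e'\in C\setminus\{e_C\}}v_{e'},& e=e_C,\\
\e^{w_e/2}\,v_e/(A_rA_{r'}),& e=\{r,r'\}\notin E_0\cup D .
\end{cases}
\end{equation}
We use this only where all $1+\e x_C>0$. Every $\theta$ with the chosen signs and no zero edge has a unique such representation. The Jacobian is triangular, and
\begin{equation}\label{jac}
|\det\partial\Phi_\e|=\e^{d_D}\chi(v,a),\qquad
d_D=p+\kappa+\frac12\sum_ew_e=d+\frac12\sum_{r\in\cH(D)}(\deg r-2),
\end{equation}
where $\chi$ is positive and continuous. The last equality follows from $\sum_ew_e=\sum_{r\in V_0\cup\cH(D)}\deg r-2|E_0\cup D|$.

Along a path, the factors $a_e$ and $A_r$ cancel except at turns. Therefore
\begin{equation}\label{Rij}
R_{ij}=\e^{g_{ij}}\,m_{ij}(v)\prod_{C:\,e_C\in\overline{ij}}(1+\e x_C)\prod_{r:\,\overline{ij}\text{ turns at }r}A_r^{-2}.
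\end{equation}
Here $m_{ij}$ is a nonzero constant times a Laurent monomial, and $m_{ij}=R_{0,ij}$ if $g_{ij}=0$. Let $F_\e(u,a)$ be the $s$-coordinate of $\Phi_\e(u,a)$. It is a polynomial in $\e$ with coefficients smooth in $(u,a)$. By Lemma \ref{L3}(c), its constant term $f(u)$ does not depend on $a$. The variance coordinates of $f$ are the $t_i$, and
\[
f_{ij}(u)=R_{0,ij}\sum_{C\subset\overline{ij}}x_C\quad(g_{ij}=0),\qquad f_{ij}(u)=m_{ij}(v)\quad(g_{ij}=1).
\]
All other coordinates of $f$ vanish. We write $\boldsymbol\rho=(\rho,\dots,\rho)\in\R^D$.

The point of the next lemma is that $v$ is not confined to a compact set.

\begin{lemma}\label{L4}
\begin{enumerate}
\item[(a)] The map $f$ is an injective immersion with a continuous inverse on its image.
\item[(b)] For each $C_1$ there is $C_2$ with the following property. If $\e$ is small enough and $\|F_\e(u,\boldsymbol\rho)\|\le C_1$, then for every tangent vector $\dot u$,
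\[
\|F_\e(u,\boldsymbol\rho)-f(u)\|\le C_2\e,\qquad
\|\partial_uF_\e(u,\boldsymbol\rho)\dot u-\partial f(u)\dot u\|\le C_2\e\,\|\partial f(u)\dot u\| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma \ref{L3}(a) for chains, $(t,x)$ is a linear function of $f(u)$. It remains to show that the affine map $\log v\mapsto(\log|m_{ij}(v)|)_{g_{ij}=1}$ is injective. Take a change of $\log v$ in the kernel of its linear part, and let $y\in\R^E$ be the resulting change of $\log|\omega|$ in \eqref{chart}. Then $y$ vanishes on $D$, and $P_{ij}^\top y=0$ for $g_{ij}\le1$. By Lemma \ref{L3}(b) and induction, $P_{ij}^\top y=0$ for all pairs. Lemma \ref{L3}(a) gives $y=0$.

(b) Write $F=F_\e(u,\boldsymbol\rho)$, and let a dot denote the derivative along $\dot u$. By Lemma \ref{L3}(a),
\begin{equation}\label{chain}
\prod_{e\in C}\omega_e^2=\frac{R_{ij}R_{i'j'}}{R_{ii'}R_{jj'}},
\end{equation}
where all four true correlations are nonzero. Hence $x$ is bounded. By the proof of (a), $|\dot x|=O(\|\dot f\|)$.

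The variance coordinates of $F$ and $f$ coincide. For $g_{ij}=0$, \eqref{Rij} gives $F_{ij}-f_{ij}=O(\e)$ and $\dot F_{ij}-\dot f_{ij}=O(\e|\dot x|)$. For $g_{ij}=1$, we have $F_{ij}=f_{ij}\prod_C(1+\e x_C)$, with the product as in \eqref{Rij}. So $f_{ij}$ is bounded, $F_{ij}-f_{ij}=O(\e)$, and $\dot F_{ij}-\dot f_{ij}=O(\e|\dot f_{ij}|+\e|\dot x|)$. For $g_{ij}\ge2$, Lemma \ref{L3}(b) and $a=\boldsymbol\rho$ give
\[
F_{ij}=\mathrm{const}\cdot\e\,F_{il}F_{kj}/R_{kl},
\]
where $R_{kl}$ is $1$ or $R_{0,kl}+\e F_{kl}$, and is bounded away from zero. Hence $F_{ij}=O(\e)$ and $\dot F_{ij}=O(\e\|\dot F\|)$. Altogether $\|\dot F-\dot f\|=O(\e)(\|\dot f\|+\|\dot F\|)$, which proves the claim.
\end{proof}

For $u\in\mathcal U$ and $\nu\in\R^{\bar p}$, define symmetric matrices $M=M(u,\nu)$ and $N=N(u,\nu)$ by
\[
\dot u^\top M\dot u=-\|\partial f(u)\dot u\|^2+\langle\nu,\partial^2f(u)[\dot u,\dot u]\rangle,\qquad
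N=\partial_a^2\sum_{r\in\cH(D)}c_rA_r^{-2}\Big|_{a=\boldsymbol\rho}.
\]
Here $c_r=\sum\nu^{ij}m_{ij}(v)$, summed over the pairs with $g_{ij}=2$ that turn at $r$. If $D=\emptyset$, put $\det N=1$. Each $A_r^{-2}$ has a positive definite Hessian in the variables on which it depends. Hence
\begin{equation}\label{Nneg}
N\text{ is negative definite if all }c_r<0 .
\end{equation}

\begin{lemma}\label{L5}
Suppose that $u_n\to u\in\mathcal U$, and put $\nu=z-f(u)$. The Hessian of $\HH_n\circ\Phi_\e$ at $(u_n,\boldsymbol\rho)$ is
\[
\begin{pmatrix}M(u,\nu)+o(1)&O(\e)\\O(\e)&\e\{N(u,\nu)+o(1)\}\end{pmatrix}.
\]
Its determinant is $\e^{|D|}\{\det M\det N+o(1)\}$. If $M$ and $N$ are negative definite, then so is the Hessian for large $n$.
\end{lemma}
\begin{proof}
Up to a constant, $\HH_n\circ\Phi_\e=G_n\circ F_\e$. We have $F_\e=f(u)+\e f_1(u,a)+O(\e^2)$ locally in $C^2$. By \eqref{Rij} and Lemma \ref{L3}(c), $\langle\nu,f_1\rangle$ equals $\sum_rc_rA_r^{-2}$ plus a term free of $a$. The chain rule and Lemma \ref{L1}(c) give the block form. Multiplying the $a$-rows and $a$-columns by $\e^{-1/2}$ gives the other claims.
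\end{proof}

\begin{lemma}\label{L6}
Let $\mathcal U'\subset\mathcal U$ be obtained by fixing some coordinates $v_e$ at $\rho$. Let $\mathcal N$ be the set of $(u,\nu)$ with $u\in\mathcal U'$ and $\nu$ orthogonal to the range of $\partial(f|_{\mathcal U'})(u)$. The following holds for almost every $z$. If $(u_n,\nu_n)\in\mathcal N$ and $f(u_n)+\nu_n\to z$, then a subsequence converges to some $(u,\nu)\in\mathcal N$ with $\det M(u,\nu)\det N(u,\nu)\ne0$.
\end{lemma}
\begin{proof}
We use two facts from \cite[\S2.8]{BCR}. Semialgebraic maps do not increase dimension, and $\dim(\overline S\setminus S)<\dim S$ for a nonempty semialgebraic set $S$.

By Lemma \ref{L4}(a), $\mathcal N$ is semialgebraic of dimension $\bar p$. Let $\iota$ be a semialgebraic homeomorphism from $\mathcal U'$ onto a bounded open cube. The set
\[
S=\{(\iota(u),f(u)+\nu):(u,\nu)\in\mathcal N\}
\]
has dimension $\bar p$. So the projection of $\overline S\setminus S$ to the second factor is null. Let $z$ avoid this projection. Along a subsequence, $(\iota(u_n),f(u_n)+\nu_n)$ converges, and its limit must lie in $S$. Hence $(u_n,\nu_n)$ converges in $\mathcal N$.

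For fixed $u$, both determinants are polynomials in $\nu$ on the normal space. The first is nonzero at $\nu=0$, since $f$ is an immersion. Every $\nu$ whose only nonzero coefficients are $\nu^{ij}$ with $g_{ij}=2$ is normal, because $f_{ij}=0$ for these pairs. By Lemma \ref{L3}(c), some such $\nu$ makes all $c_r$ negative. By \eqref{Nneg}, the second polynomial is also nonzero. Thus $\{\det M\det N=0\}\cap\mathcal N$ has dimension less than $\bar p$. Its image under $(u,\nu)\mapsto f(u)+\nu$ is null, and we let $z$ avoid it too.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Let $z$ avoid the null sets of Lemma \ref{L6} for the finitely many choices of $D$, signs, edges $e_C$ and $\mathcal U'$. By Lemma \ref{L2}, we may assume that $\hat\omega$ has no zero coordinate.

(i) It suffices to prove the bounds along a further subsequence of any subsequence. We may therefore assume that $B_n=B$ and the signs of $\hat\omega$ are constant. By \eqref{tight}, $\Sigma(\hat\theta_n)\to\Sigma_0$, so $\hat\sigma$ is eventually interior.

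Let $D$ consist of the edges of $B\setminus E_0$ in those components of $(V,E_0\cup B)$ that meet $V_0$. The $|\hat\omega_e|$ with $e\in E_0\cup B$ are bounded away from zero. If one of these components contained two components of $\cT_0$, a fitted correlation with true value zero would stay away from zero. Hence $D$ is a pattern, and $\cH_n=\cH(D)$.

By \eqref{chain}, $\prod_{e\in C}|\hat\omega_e|\to\mu_C<\rho^{|C|}$. So we can choose $e_C\notin B$ in every chain. Write $\hat\theta_n=\Phi_\e(u_n,\boldsymbol\rho)$. An edge of $B\setminus D$ either lies in $E_0\cap E_1$ or has no end in $V_0\cup\cH(D)$. In both cases \eqref{chart} reads $|\omega_e|=v_e$. Let $\mathcal U'$ fix these coordinates at $\rho$. Then $u_n$ is a critical point of $G_n\circ F_\e(\cdot,\boldsymbol\rho)$ on $\mathcal U'$.

Put $\lambda_n=\nabla G_n(s_n)=z-s_n+o(1)$, which is bounded. For $\dot u$ tangent to $\mathcal U'$, stationarity and Lemma \ref{L4}(b) give
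\[
|\langle\lambda_n,\partial f(u_n)\dot u\rangle|\le C_2\e\,\|\lambda_n\|\,\|\partial f(u_n)\dot u\| .
\]
The projection $\nu_n$ of $\lambda_n$ onto the normal space at $u_n$ therefore satisfies $\nu_n=\lambda_n+O(\e)$. Also $f(u_n)=s_n+O(\e)$. Hence $f(u_n)+\nu_n\to z$. By Lemma \ref{L6}, along a subsequence $u_n\to u\in\mathcal U$, with $\det M\det N\ne0$ at $(u,z-f(u))$. The rates of $\hat\omega_e$ now follow from \eqref{chart}.

At $\hat\theta_n$, the only partial derivatives of $\HH_n$ that may be nonzero are those in $\omega_e$, $e\in B$. The corresponding components of $\Phi_\e$ are linear in $(u,a)$. So the gradient term in the chain rule vanishes, and at this point
\begin{equation}\label{congr}
\partial^2(\HH_n\circ\Phi_\e)=(\partial\Phi_\e)^\top\,\partial_\theta^2\HH_n\,(\partial\Phi_\e).
\end{equation}
By \eqref{jac} and Lemma \ref{L5},
\[
L_n=(|D|-2d_D)\log\e+O(1)=\bigl(d_D-\tfrac12|D|\bigr)\log n+O(1).
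\]
Since $|D|=|\cH(D)|$, this is \eqref{main}. If $B=\emptyset$, then $\hat\theta_n$ is an interior maximizer with a nonsingular Hessian, so $J_n$ occurs.

(ii) Fix a pattern $D$. Use the signs of $\omega_0$ on $E_0$ and positive signs elsewhere. Let $u^*=(0,0,v^*)$, where $v^*_e=|\omega_{0,e}|$ on $E_0\cap E_1$ and $v_e^*=\rho/2$ on $E_1\setminus E_0$. For small $\e$ and $u$ in a small fixed ball around $u^*$, the point $\Phi_\e(u,\boldsymbol\rho)$ lies in $\Theta$, and its set of boundary edges is exactly $D$.

Put $s^*=f(u^*)$. Define $\nu_*$ by $\nu_*^{ij}=-\gamma\operatorname{sgn}m_{ij}$ for $g_{ij}\ge2$, with all other coefficients zero. For small $\gamma>0$, $M(u^*,\nu_*)$ is negative definite. So is $N(u^*,\nu_*)$, by \eqref{Nneg}. Suppose that
\[
\|z-s^*-\nu_*\|<\gamma',
\]
where $\gamma'$ is sufficiently small given $\gamma$. Pass to any subsequence along which $s_n\to s$ and the signs of $\hat\omega$ are constant. From $G_n(s_n)\ge G_n(F_\e(u^*,\boldsymbol\rho))$ we obtain
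\begin{equation}\label{near}
\|s-s^*\|^2\le2\langle z-s^*,s-s^*\rangle .
\end{equation}
Thus $\|s-s^*\|=O(\gamma)$. For small $\gamma$ and large $n$, $R_{ij}(\hat\omega)$ therefore has the sign of $m_{ij}$ whenever $g_{ij}\le1$. By Lemma \ref{L3}(b) and induction, this holds for all pairs. It follows that $\langle\nu_*,s-s^*\rangle\le0$, and \eqref{near} improves to $\|s-s^*\|\le2\gamma'$.

Consequently $\nabla G_n(s_n)\to z-s$, which is within $3\gamma'$ of $\nu_*$. So for large $n$ and $g_{ij}\ge2$, the derivative $\partial G_n/\partial s_{ij}(s_n)$ and the number $R_{ij}(\hat\omega)$ have strictly opposite signs.

Suppose that $|\hat\omega_{e_r}|<\rho$ for some $r\in\cH(D)$. Multiply $\hat\omega_{e_r}$ by $1+\alpha$, and divide the coefficients of the other edges at $r$ by $1+\alpha$. For small $\alpha>0$ we stay in $\Theta$. The correlations of the pairs turning at $r$ are divided by $(1+\alpha)^2$, and all others are unchanged. By Lemma \ref{L3}(c) and the sign property, $\HH_n$ strictly increases. This contradiction shows that $D\subset B_n$.

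We can therefore write $\hat\theta_n=\Phi_\e(u_n,\boldsymbol\rho)$, using the signs of $\hat\omega$. This choice does not change $f$ or the $m_{ij}$, since all path signs agree. By Lemma \ref{L4}, $u_n$ eventually lies in as small a ball around $u^*$ as we wish, provided $\gamma'$ is small. Hence $B_n=D$. At every limit point of $(u_n,z-f(u_n))$, both $M$ and $N$ are negative definite by continuity. Lemma \ref{L5} and \eqref{congr} show that $J_n$ occurs for large $n$. The condition on $z$ defines a nonempty open set, which proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Theorems 4.3 and 4.7 of \cite{DLWZ}, together with equation (2.5) there, give the following bound. For a forest with no node of degree two, and with $d$ as in \eqref{d},
\[
\int_\Theta\exp\Bigl[-y\Bigl\{\sum_i(\sigma_i-\sigma_{0,i})^2+\sum_{i<j}(R_{ij}(\omega)-R_{0,ij})^2\Bigr\}\Bigr]\mathrm d\theta=O(y^{-d/2})\qquad(y\to\infty).
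\]
By Lemma \ref{L1}(b), $\int_\Theta e^{G_n}\mathrm d\theta=O(\e^d)$. For a matching lower bound, take $D=\emptyset$ and the ball around $u^*$ from the preceding proof. Its image under $\Phi_\e$ lies in $\Theta$ and has volume of order $\e^d$, and $G_n$ is bounded on it. By \textbf{[B]} and \eqref{tight},
\[
-2\log h_n=-2\HH_n(\hat\theta_n)+d\log n+O_p(1).
\]
Theorem \ref{T1}(i) now gives all claims except the necessity of the degree condition. Let $r$ be spurious with $\deg r\ge4$. A shortest path from $r$ to $V_0$ is a pattern $D$ with $r\in\cH(D)$. By Theorem \ref{T1}(ii), the error is at least $\frac12\log n+O_p(1)$ with probability bounded away from zero.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Let $\phi_r=\beta_r^2\phi_{\pa(r)}+\psi_r$ be the quadratic variation of $Y_r$ per unit time. The change from $(\beta,\psi)$ to $(\beta,\phi)$ has Jacobian one. Where all $\phi_r>0$, the two parametrizations are related by
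\begin{equation}\label{conv}
\sigma_i=\phi_i,\qquad\omega_{\{\pa(r),r\}}=\beta_r\sqrt{\phi_{\pa(r)}/\phi_r},\qquad\phi_r=\sigma_{i(r)}\,\omega_{\{r,i(r)\}}^2\quad(r\text{ latent}).
\end{equation}
This maps $\Int\Theta^\circ$ diffeomorphically onto an open set on which all $|\omega_e|<1$. Since $\omega_0>0$ on the reference edges $\{r,i(r)\}$, such an edge lies in $E_0$ exactly when $r\in V_0$.

\emph{The Hessian.} Use the chart \eqref{chart} with $D=\emptyset$, and let $u$ range over a compact subset of $\mathcal U$. By \eqref{conv}, $\phi_r$ has order $\e$ if $r$ is spurious, and order one otherwise. The coefficient $\beta$ of a non-reference edge outside $E_0$ has order $\e$ if the parent end lies in $V_0$, and order one otherwise. The Jacobian of $(\sigma,\omega)\mapsto(\beta,\phi)$ has the order of
\[
\prod_{\text{reference }e}|\omega_e|\prod_{\text{other }e}|\beta_e/\omega_e|,
\]
where $\beta_e$ is the coefficient on $e$. With \eqref{jac}, the Jacobian of $u\mapsto(\beta,\psi)$ has order $\e^{d^\circ}$.

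On $I_n$, the estimator is an unconstrained local maximizer in $(\sigma,\omega)$. Lemma \ref{L2}, applied to all boxes with rational $\sigma_\pm$ and $\rho$, shows that it has no zero edge. For $B=\emptyset$, the proof of Theorem \ref{T1}(i) uses only this fact, stationarity and \eqref{tight}. So, along subsequences, $u_n$ converges in $\mathcal U$ and the Hessian in $u$ has a nonsingular limit. Hence on $I_n$ we have $L_n=d^\circ\log n+O(1)$, and $J_n$ occurs for large $n$.

\emph{Interior points.} Choose $u^*$ as before, except that $v_e^*=1$ on the reference edges of spurious nodes and $v_e^*$ is small on the other edges outside $E_0$. For small $\e$, a small ball around $u^*$ is mapped into $\Int\Theta^\circ$. Indeed, all $|\omega_e|<1$, so all $\psi_r>0$. Each free $\beta_r$ is small or close to its true value. For spurious $r$, $\psi_r$ is small. For $r\in V_0$, it is close to $\psi_{0,r}$ or to $\phi_{0,r}$, and $\psi_{0,r}\le\phi_{0,r}\le\max_i\Sigma_{0,ii}<K$. Therefore $\int_{\Theta^\circ}e^{G_n}$ is at least of order $\e^{d^\circ}$.

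If $z$ is close to $f(u^*)$, then \eqref{near} shows that $s_n$ is eventually close to $f(u^*)$. So all fitted correlations with $g_{ij}\le1$ are nonzero. These paths cover $E$ by Lemma \ref{L3}(a),(b). Hence all fitted $\phi_r$ and $\omega_e$ are nonzero, and the estimator is a chart point. By Lemma \ref{L4}, $u_n$ is close to $u^*$. Since $\Theta^\circ$ is invariant under sign changes of the free $\beta_r$, the event $I_n$ occurs. Thus $\liminf_n\PP(I_n)>0$.

\emph{The upper bound.} We show that $\{|\Sigma-\Sigma_0|\le\gamma\}\subset\Theta^\circ$ has volume $O(\gamma^{d^\circ})$ as $\gamma\to0$. A latent node $r\in V_0$ lies on a path $\overline{ij}$ with $\Sigma_{0,ij}\ne0$. One end of this path is a descendant of $r$, so $|\Sigma_{ij}|=O(\sqrt{\phi_r})$ by the Cauchy--Schwarz inequality. Hence $\phi_r$ is bounded away from zero on our set.

The variables $\phi_r$, $r\in V_0$, and the free coefficients on $E_0$ can therefore be replaced by $(\sigma,(\omega_e)_{e\in E_0})$, with a Jacobian bounded above and below. By \eqref{chain}, the $p$ variances and the $\kappa$ absolute chain products are within $O(\gamma)$ of their positive true values. This leaves volume $O(\gamma^{p+\kappa})$ for these variables.

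For a non-reference edge from $r$ to $r'$ outside $E_0$, we have
\[
|\beta_{r'}|\phi_r=|\Sigma_{i(r),i(r')}|\le\gamma,
\]
where $i(r')=r'$ if $r'$ is observed. Each such edge with $r\in V_0$ contributes a factor $O(\gamma)$. A spurious node $r$ is the parent of at least two such edges. So $\phi_r$ and the coefficients leaving $r$ contribute
\[
O\Bigl(\int_0^\infty\min(1,\gamma/\phi)^2\,\mathrm d\phi\Bigr)=O(\gamma).
\]
The product of these bounds is $O(\gamma^{d^\circ})$. Summing Lemma \ref{L1}(b) over the shells $k\le\|s\|<k+1$ gives $\int_{\Theta^\circ}e^{G_n}=O(\e^{d^\circ})$. With \textbf{[B]} and \eqref{tight}, this completes the proof.
\end{proof}

\begin{lemma}\label{L7}
Assume \textbf{[A]}. For any forest model, correctly specified or not, there is a constant $C$ such that $L_n\ge-C\log n+O_p(1)$ on $J_n$.
\end{lemma}
\begin{proof}
Let $\ell(\theta;Q)$ be $\HH_n(\theta)/n$ with $\QQ_n=Q$. Its first and second derivatives in $\theta$ are semialgebraic. Consider the pairs $(Q,\theta)$ such that $\partial_\theta^2\ell$ is negative definite and $\theta$ is critical for $\ell$ on the open face of $\Theta$ containing it. For fixed $Q$, such points are isolated within each face and form a semialgebraic set, so there are finitely many. The set of these pairs thus has dimension at most $\bar p$.

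It follows that $y=\det(-\partial_\theta^2\ell)$ satisfies a nontrivial polynomial equation $\sum_k\Pi_k(Q)y^k=0$ on this set. Since $y>0$, we may assume $\Pi_0\not\equiv0$. For bounded $Q$, $y$ is bounded, and hence $|\Pi_0(Q)|=O(y)$. Let $k_0$ be the order of vanishing of $\Pi_0$ at $\Sigma_0$. By Lemma \ref{L1}(a), $n^{k_0/2}\Pi_0(\QQ_n)$ has an almost surely nonzero limit. Since $L_n=q\log n+\log y$ on $J_n$, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
Model $m^*$ has no spurious node and has $d=q_{m^*}$. By Theorem \ref{T1}, its penalty is $q_{m^*}\log n+O_p(1)$.

Suppose that Model $m$ satisfies \textbf{[C]}. On each component of its true forest, $-\log|R_{0,ij}|$ is a tree metric with positive edge lengths. Such a metric determines the tree once nodes of degree two are suppressed \cite{Buneman}. So replacing each chain by an edge gives the forest of Model $m^*$, and $p+\kappa=q_{m^*}$. As the forests differ, $E_0\ne E$ in Model $m$. Hence some edge outside $E_0$ meets $V_0$, and $d>q_{m^*}$. By \eqref{main} and $q\ge d$, the penalty of Model $m$ is at least $d\log n+O_p(1)$, both on $J_n$ and on $J_n^c$. The maximized quasi-log likelihoods differ by $O_p(1)$ by \eqref{tight}, and the claim follows.

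Suppose that Model $m$ does not contain $\Sigma_0$. Then $\mathrm{KL}(\Sigma(\theta))$ is bounded away from zero by compactness. With probability tending to one, the maximized quasi-log likelihood of Model $m$ is smaller than that of Model $m^*$ by at least a positive multiple of $n$. By Lemma \ref{L7}, the penalties cannot offset this.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T5}}]
Here we use $s=(\Sigma-\Sigma_0)/\e$ as the local coordinate, for which Lemma \ref{L1} holds equally. As $\Sigma_0$ is diagonal, the coordinates $s_{ij}$ are orthogonal. Make the affine substitution
\[
\psi_j=1+\e t_j,\qquad\beta_j=\e x_j,\qquad\tau_{ij}=\hat\tau_{ij}+y_{ij}/\e,
\]
whose Jacobian is $\e^{5+4-6}=\e^3$. By \eqref{cex},
\[
s_{00}=t_0,\quad s_{0j}=x_j,\quad s_{jj}=t_j+2\e x_j^2,\quad s_{ij}=x_ix_j\{y_{ij}+\e(1+\hat\tau_{ij})\}.
\]
This map converges locally in $C^2$ to $f(t,x,y)=(t,x,(x_ix_jy_{ij})_{i<j})$. The estimator has $y=0$. By \eqref{tight} and maximality, $\hat t_j\to z_{jj}$ and $\hat x_j\to z_{0j}$. The Hessian in $(t,x,y)$ at the estimator therefore converges to the form
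\[
-\|\partial f\,\dot u\|^2+\langle z-f,\partial^2f[\dot u,\dot u]\rangle,
\]
evaluated at $((z_{jj}),(z_{0j}),0)$. If all $z_{0j}\ne0$ and $z_{ij}=0$ for $1\le i<j\le4$, then $z=f$ and $\partial f$ is invertible there. So the form is negative definite on a nonempty open set of $z$. On this set, Model L eventually satisfies $J_n$, and $L_n=3\log n+O(1)$.

The penalty of the regular Model S is $5\log n+O(1)$, and its maximized quasi-likelihood is no larger than that of L. Hence $\QBIC_1$ selects L on this set for large $n$.

The penalties of $\QBIC_2$ are $15\log n$ and $5\log n$, so it selects S by \eqref{tight}. By \eqref{cex}, the set $\{|\Sigma-\Sigma_0|\le\gamma\}$ has volume of order $\gamma^9$ in L and $\gamma^5$ in S. Lemma \ref{L1}(b) and \textbf{[B]} then give $h_n^{(\mathrm L)}/h_n^{(\mathrm S)}=O_p(n^{-2})$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. \emph{Econometrica} 80, 2153--2211.
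\bibitem{BCR} Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\bibitem{Bollen} Bollen, K. A., Harden, J. J., Ray, S. and Zavisca, J. (2014). BIC and alternative Bayesian information criteria in the selection of structural equation models. \emph{Structural Equation Modeling} 21, 1--19.
\bibitem{Buneman} Buneman, P. (1971). The recovery of trees from measures of dissimilarity. In \emph{Mathematics in the Archaeological and Historical Sciences}, 387--395. Edinburgh University Press.
\bibitem{Drton} Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37, 979--1012.
\bibitem{FA} Drton, M., Gross, E., Kosta, D., Leykin, A., McCormack, A., Sullivant, S. and Windisch, D. (2025). Singular learning theory for factor analysis. arXiv:2511.15419.
\bibitem{DLWZ} Drton, M., Lin, S., Weihs, L. and Zwiernik, P. (2017). Marginal likelihood and model selection for Gaussian latent tree and forest models. \emph{Bernoulli} 23, 1202--1232. arXiv:1412.8285.
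\bibitem{DP} Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. \emph{J. R. Stat. Soc. B} 79, 323--380.
\bibitem{EM} Eguchi, S. and Masuda, H. (2018). Schwarz type model comparison for LAQ models. \emph{Bernoulli} 24, 2278--2327.
\bibitem{JP} Jacod, J. and Protter, P. (2012). \emph{Discretization of Processes}. Springer.
\bibitem{Jelonek} Jelonek, Z. (2002). Geometry of real polynomial mappings. \emph{Math. Z.} 239, 321--333.
\bibitem{Kashyap} Kashyap, R. L. (1982). Optimal choice of AR and MA parts in autoregressive moving average models. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 4, 99--104.
\bibitem{KU} Kusano, S. and Uchida, M. (2024). QBIC of SEM for diffusion processes from discrete observations. arXiv:2407.01040.
\bibitem{KUjump} Kusano, S. and Uchida, M. (2026). QBIC of SEM for jump-diffusion processes based on high-frequency data. arXiv:2604.12093.
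\bibitem{Milnor} Milnor, J. (1963). \emph{Morse Theory}. Princeton University Press.
\bibitem{NH} Nguyen, H. D. and Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.
\bibitem{Wat} Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\bibitem{WBIC} Watanabe, S. (2013). A widely applicable Bayesian information criterion. \emph{J. Mach. Learn. Res.} 14, 867--897.
\end{thebibliography}
\end{document}
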